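# Worst-Case Complexity of Optimization Without Lipschitz Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the cost of finding a $(\delta,\epsilon)$ Goldstein stationary point when no Lipschitz constant is available. We assume only that $f:\mathbb R^n\to[0,+\infty]$ is lower semicontinuous and is at most $\Delta$ within distance $\delta$ of the starting point. Let $K=\Delta/(\delta\epsilon)\ge1$. We propose a randomized smoothing algorithm that finds such a point with probability at least $3/4$ from $O((n^2+\log K)K^3)$ function values. For $n\ge400$ and $K\ge10^5$, we prove that every randomized algorithm needs $\Omega(n^2K^{3-120/n})$ queries, even if $f$ is infinitely differentiable and all its derivatives are returned exactly. If also $n\ge\log K$, the worst-case complexity is therefore $\Theta(n^2K^3)$. Moreover, the dimension-free bounds known for Lipschitz functions fail for Hölder continuous functions of every exponent $p<1$.

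## 1. Introduction

Most complexity bounds in nonconvex optimization contain a Lipschitz constant of the objective function or of a derivative. Many models have no such constant. Examples include $l_p$ and $l_0$ penalties, eigenvalues of nonsymmetric matrices, and simulations whose output may jump or be undefined. We consider the problem

$$\min_{x\in\mathbb R^n} f(x)\tag{1.1}$$

with a starting point $x^0$ and tolerances $\delta,\epsilon>0$, under one assumption.

**(A$_f$)** *The function $f:\mathbb R^n\to[0,+\infty]$ is lower semicontinuous, and a number $\Delta\ge\delta\epsilon$ is known such that $f(x)\le\Delta$ whenever $\|x-x^0\|\le\delta$.*

The value $+\infty$ allows constraints that are unknown to the algorithm. We write $K=\Delta/(\delta\epsilon)$ throughout.

Bian and Chen [3] studied the non-Lipschitzian problem with

$$f(x)=H(x)+\sum_{i=1}^n\varphi(|x_i|^p),\qquad 0<p\le1,\tag{1.2}$$

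where $\nabla H$ is Lipschitz continuous and $\varphi$ is a continuously differentiable penalty satisfying suitable derivative bounds. For level bounded $f$, their smoothing quadratic regularization algorithm reaches an $\epsilon$ scaled stationary point in $O(\epsilon^{-2})$ iterations. Interior point and higher order methods followed [4, 8]. These results all use the explicit form of the singular terms. For more general non-Lipschitzian functions, asymptotic results are known for mollifiers [12], direct search [23], and gradient sampling [6].

For a general $L$-Lipschitz function, the usual target is due to Goldstein [14]: a convex combination of subgradients taken within distance $\delta$ should have norm at most $\epsilon$. Up to logarithms, $O(\Delta L^2\delta^{-1}\epsilon^{-3})$ first order queries suffice in every dimension [9, 10, 27]. Kornowski [16] proves that this is optimal for zero-respecting algorithms in high dimension. A cutting plane method needs $O(n\Delta L\delta^{-1}\epsilon^{-2})$ queries up to logarithms [10], and $O(n\Delta L^2\delta^{-1}\epsilon^{-3})$ function values also suffice [18]. In [19, 24], $L$ is replaced by local Lipschitz constants of controlled growth. Deterministic algorithms need exponentially many queries in $n$ [11, 17]. None of these upper bounds is finite under (A$_f$) alone.

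In this paper, we show that (1.1) has polynomial complexity under (A$_f$), and we determine its order. Function values give the upper bound $O((n^2+\log K)K^3)$ (Theorem 3.3). For $n\ge400$ and $K\ge10^5$, we prove the lower bound $\Omega(n^2K^{3-120/n})$ for all randomized algorithms that use local information (Theorem 4.4). Thus the worst-case complexity is

$$\Theta\!\left(\frac{n^2\Delta^3}{\delta^3\epsilon^3}\right)\qquad\text{for } K\ge10^5,\quad n\ge\max\{400,\log K\},\tag{1.3}$$

with absolute constants. In this range, $C^\infty$ functions with exact derivatives of all orders are as hard as discontinuous functions with hidden constraints and function values only. The lower bound also shows that the exponent $3$ cannot be reduced in all dimensions, whatever dependence on $n$ is allowed. We know of no earlier matching bounds for Goldstein stationarity that require no modulus of continuity.

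The algorithm averages $\exp(-f/\Delta)$, which is bounded and turns a descent direction of $f$ into a direction of proportional growth. Averaging of discontinuous functions is studied in [12], and exponential averaging in [7]. Our inner loop is the online-to-nonconvex conversion of Cutkosky, Mehta, and Orabona [9], which was applied to smoothed functions in [18]. We combine it with a one-point gradient estimate as in [13].

The lower bound is the main part of the paper. We first build a chain of hidden convex sets that is expensive to follow from noisy values. We then build the noise into a fixed smooth function, without creating accessible stationary points. Hidden paths go back to Vavasis [22] in this subject, and chains with noisy links are used in [2]. The factor $n^2$ for one noisy convex problem appears in [21], and uninformative affine answers are used against deterministic algorithms in [15]. Joint lower bounds in dimension and accuracy for zeroth order oracles on smooth and Lipschitz classes are studied in [25, 26].

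Section 2 defines stationarity and the smoothing approximation. Section 3 gives the algorithm and its complexity, and section 4 proves the lower bound. Section 5 treats Hölder continuous functions.

We use the Euclidean norm, and $B(x,r)$ is the closed ball. Logarithms are natural. No attempt is made to optimize constants.

## 2. Smoothing approximation

The regular subdifferential $\hat\partial f(y)$ consists of all $\zeta$ with $f(y')\ge f(y)+\langle\zeta,y'-y\rangle+o(\|y'-y\|)$. It is empty if $f(y)=+\infty$.

**Definition 2.1.** *Let $\partial_\delta f(x)$ be the closed convex hull of $\bigcup_{y\in B(x,\delta)}\hat\partial f(y)$. We call $x$ a $(\delta,\epsilon)$ stationary point if $f(x)<+\infty$ and $\operatorname{dist}(0,\partial_\delta f(x))\le\epsilon$.*

For continuously differentiable $f$, this is Goldstein's definition. For locally Lipschitz $f$, the set $\partial_\delta f(x)$ lies in Goldstein's subdifferential of radius $\delta$ and contains those of all smaller radii.

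The definition is also consistent with [3]. Let $f$ be given by (1.2), and let $x^*$ be a limit of $(\delta_k,\epsilon_k)$ stationary points with $\delta_k,\epsilon_k\to0$. If $x_i^*\ne0$, then $\partial f/\partial x_i$ is continuous near $x^*$ and is the $i$th component of every regular subgradient there. It therefore vanishes at $x^*$, which is the scaled stationarity condition.

We call $d$ a *descent direction of rate $\alpha$* for $f$ on a set $C$ if

$$f(y+sd)\le f(y)-\alpha s\qquad\text{whenever } s\ge0 \text{ and } y,\,y+sd\in C.$$

This inequality holds trivially when $f(y)=+\infty$.

**Proposition 2.2.** *Let $f:\mathbb R^n\to[0,+\infty]$ be lower semicontinuous, with $f(x)<+\infty$.*

(i) *If $x$ is not $(\delta,\epsilon)$ stationary, then $f$ has a unit descent direction of rate $\epsilon$ on the interior of $B(x,\delta)$.*

(ii) *If $f$ has a unit descent direction of rate $\alpha>\epsilon$ on $B(x,\delta')$ with $\delta'>\delta$, then $x$ is not $(\delta,\epsilon)$ stationary.*

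*Proof.* See Appendix A. □

Let $\mu=\delta/4$, and let $u$ be a random vector with density $\kappa$ proportional to $(1-\|u\|^2)_+^2$. Define

$$F=\exp(-f/\Delta),\qquad P(x)=\mathbb E\,F(x+\mu u),\qquad g(x,u)=\frac{4F(x+\mu u)}{\mu(1-\|u\|^2)}\,u .\tag{2.1}$$

Under (A$_f$), we have $0\le F\le1$ and $P(x^0)\ge e^{-1}$.

**Proposition 2.3.** *The function $P$ is continuously differentiable, $\nabla P(x)=\mathbb E\,g(x,u)$, and $\mathbb E\|g(x,u)\|^2\le G^2$, where $G=4n/\mu$.*

*Proof.* See Appendix A. □

**Lemma 2.4.** *If $f(z)<+\infty$ and $z$ is not $(\delta,\epsilon)$ stationary, then there is a unit vector $d$ such that*

$$\langle\nabla P(y),d\rangle\ge\frac{\epsilon}{\Delta}P(y)\qquad\forall y\in B(z,2\mu).$$

*Proof.* Take $d$ from Proposition 2.2(i). For $0\le s<\mu$ and $\|u\|\le1$, both $y+\mu u$ and $y+sd+\mu u$ lie in the interior of $B(z,\delta)$. Hence $P(y+sd)\ge\exp(\epsilon s/\Delta)P(y)$. Differentiate at $s=0$. □

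## 3. Exponential smoothing algorithm

### 3.1. Proposed algorithm

The exponential smoothing (ES) algorithm increases $P$ along a sequence $\{x^k\}$. It also keeps a lower estimate $\lambda_k$ of $P(x^k)$ and an output point $z^k$ near $x^k$. For $\beta\in(0,1/5]$, set

$$N=\lceil(1600nK)^2\rceil,\quad D=\frac\mu N,\quad \eta=\frac{D}{G\sqrt N},\quad \tau=\frac1{48K},\quad N'=\Big\lceil\tau^{-2}\log\frac2\beta\Big\rceil .$$

> **ES Algorithm.**
>
> **Step 0: Initialization.** Set $z^0=x^0$, $\lambda_0=e^{-1}$, and $k=0$.
>
> **Step 1: Trial point calculation.** Set $y^0=x^k$ and $s^1=0$. For $t=1,\dots,N$, draw $\theta$ uniformly from $[0,1]$ and $u$ from $\kappa$, and set
> $$g^t=g(y^{t-1}+\theta s^t,u),\qquad y^t=y^{t-1}+s^t,$$
> $$s^{t+1}=\arg\min_{\|s\|\le D}\Big\{-\langle g^t,s\rangle+\frac1{2\eta}\|s-s^t\|^2\Big\}.$$
>
> **Step 2: Testing the trial point.** Draw $u^1,\dots,u^{N'}$ from $\kappa$. Let $\hat P$ be the mean of the values $F(y^N+\mu u^i)$. Iteration $k$ is *successful* if $\hat P\ge\lambda_k+2\tau$.
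>
> **Step 3: Updating.** After a successful iteration, set $x^{k+1}=y^N$ and $\lambda_{k+1}=\lambda_k+\tau$, and let $z^{k+1}$ be a sample point of Step 2 with the least value of $f$. Otherwise, leave all three unchanged. Increase $k$ by one and go to Step 1.

All draws are independent. The quadratic subproblem is solved by projecting $s^t+\eta g^t$ onto $B(0,D)$. Each iteration uses $N+N'$ function values.

### 3.2. Theoretical results

We assume (A$_f$) throughout this subsection. Call the test in Step 2 *accurate* if $|\hat P-P(y^N)|\le\tau$. By Hoeffding's inequality, each test is accurate with conditional probability at least $1-\beta$.

**Lemma 3.1.** *There are at most $31K$ successful iterations. For all $k$, we have $\|z^k-x^k\|\le\mu$ and $f(z^k)\le\Delta$. If all tests before iteration $k$ are accurate, then $P(x^k)\ge\lambda_k$.*

*Proof.* Since $\hat P\le1$, we always have $\lambda_k\le1$. This allows at most $(1-e^{-1})/\tau\le31K$ successes. The other claims hold for $k=0$. After a success, $z^{k+1}\in B(x^{k+1},\mu)$ and $F(z^{k+1})\ge\hat P\ge e^{-1}$. If that test is accurate, then $P(x^{k+1})\ge\hat P-\tau\ge\lambda_{k+1}$. □

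**Lemma 3.2.** *Suppose that $P(x^k)\ge\lambda_k$ and that $z^k$ is not $(\delta,\epsilon)$ stationary. Then, conditionally on the past, iteration $k$ is successful with probability at least $2/5$.*

*Proof.* Let $d$ be given by Lemma 2.4 for $z=z^k$, and put $\rho=DG\sqrt N\le1/(400K)$. For $\|s\|\le D$, nonexpansiveness of the projection gives

$$\|s^{t+1}-s\|^2\le\|s^t-s\|^2+2\eta\langle g^t,s^t-s\rangle+\eta^2\|g^t\|^2 .$$

Summing, we obtain for every $j\le N$

$$\sum_{t\le j}\langle g^t,s-s^t\rangle\le R:=\frac{D^2}{2\eta}+\frac\eta2\sum_{t\le N}\|g^t\|^2,\qquad \mathbb ER\le\rho.\tag{3.1}$$

The conditional mean of $g^t$, given the earlier draws, is $\bar g^t=\int_0^1\nabla P(y^{t-1}+\theta s^t)\,d\theta$. It satisfies $P(y^t)-P(y^{t-1})=\langle\bar g^t,s^t\rangle$. The martingale sums

$$M_j=\sum_{t\le j}\langle\bar g^t-g^t,s^t\rangle,\qquad M'=\sum_{t\le N}\langle g^t-\bar g^t,Dd\rangle$$

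have second moments at most $\rho^2$. By Doob's inequality, $Z=R+\max_j|M_j|+|M'|$ satisfies $\mathbb EZ\le4\rho$. Hence $Z\le8\rho$ with probability at least $1/2$. Assume that this event occurs.

Taking $s=0$ in (3.1) gives $P(y^j)\ge P(x^k)-Z$ for all $j$. Since $\|\nabla P\|\le G$ and $GD\le\rho$, we have $P\ge e^{-1}-9\rho\ge1/3$ on the polygonal path through $y^0,\dots,y^N$. This path lies in $B(z^k,2\mu)$, so Lemma 2.4 yields $\langle\bar g^t,d\rangle\ge\epsilon/(3\Delta)$ for all $t$.

Now take $s=Dd$ in (3.1). We get

$$P(y^N)-P(x^k)\ge\frac{ND\epsilon}{3\Delta}-Z\ge\frac1{12K}-\frac1{50K}\ge3\tau .$$

An accurate test then makes the iteration successful. The probability of success is thus at least $(1-\beta)/2\ge2/5$. □

**Theorem 3.3.** *Assume (A$_f$). Let $\bar k=\lceil400K\rceil$ and $\beta=1/(20\bar k)$. Return $z^k$ for an independent index $k$ uniform in $\{0,\dots,\bar k-1\}$. Then $f(z^k)\le\Delta$, and $z^k$ is $(\delta,\epsilon)$ stationary with probability at least $3/4$. The number of function values used is*

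$$O\big((n^2+\log K)K^3\big).$$

*Proof.* Let $E_k$ be the event that the hypotheses of Lemma 3.2 hold at iteration $k$. Lemmas 3.1 and 3.2 give $\frac25\sum_k\Pr(E_k)\le31K$. If the output $z^k$ is not stationary, then $E_k$ occurs or an earlier test is inaccurate. The failure probability is therefore at most $78K/\bar k+\bar k\beta<1/4$. The number of function values is at most $\bar k(N+N')$. □

For failure probability $\gamma\in(0,1)$, stop instead after $q=\lceil2\log(64K/\gamma)\rceil$ consecutive unsuccessful iterations, and take $\beta=\gamma/(64Kq)$. There are at most $32K$ successive output points and $32Kq$ iterations. The failure probability is at most $32K(3/5)^q+32Kq\beta\le\gamma$.

## 4. Lower bound

A *local oracle* answers a query $x$ with the germ of $f$ at $x$, that is, the class of functions that agree with $f$ near $x$. The germ determines $f(x)$ and every derivative that exists at $x$. A randomized algorithm chooses each query measurably from a random seed and the earlier answers. We count its output as a query.

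### 4.1. A chain of hidden convex sets

Fix integers $m\ge396$ and $J\ge1$, and a number $A\ge2$. Let $v_1,\dots,v_J$ be independent and uniform on the unit sphere of $\mathbb R^m$. Put $a_0=b_0=0$ and $S_0=B(0,A+1)$. For $1\le j\le J$, put

$$a_j=a_{j-1}+A(A+1)v_j,\qquad b_j=a_{j-1}+Av_j,\qquad S_j=\bigcup_{1\le s\le A+1}B(a_{j-1}+sAv_j,\,s).$$

The set $S_j$ is the convex hull of $B(b_j,1)$ and $B(a_j,A+1)$. All these sets have diameter at most $2A^2$, and

$$B(b_j,1)\subset S_{j-1}\cap S_j\qquad(1\le j\le J).\tag{4.1}$$

We call $[i,i+1)\times\mathbb R^m$ *layer $i$*. For $0\le i\le2J$, this layer has the *set* $S_{\lfloor i/2\rfloor}$ and the *target* $b_{\lceil i/2\rceil}$. Every other layer has the empty set. For $(t,z)$ in layer $i$, define

$$h(t,z)=\begin{cases}\|z-b_{\lceil i/2\rceil}\|^2+4A^4(2J-i)+2J+1-t&\text{if $z$ is in the set of layer } i,\\ +\infty&\text{otherwise.}\end{cases}\tag{4.2}$$

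Thus consecutive layers in the chain share either their set or their target. Where $h$ is finite, $0\le h\le15JA^4$.

**Proposition 4.1.** *If $z\notin S_J$, then for every $t$, the function $h$ has a unit descent direction of rate $1$ on $B((t,z),1/4)$.*

**Proposition 4.2.** *For $1\le j\le J$ and every fixed $z\in\mathbb R^m$,*

$$\Pr(z\in S_j\mid v_1,\dots,v_{j-1})\le A^{-(m-1)}.$$

*Proof.* See Appendix A for both propositions. □

Let $W=JA^4$. Define $\psi(s)=\sqrt{2/W}\sin(\pi s/W)$ on $[0,W]$, and $\psi=0$ elsewhere. Then $\psi$ is Lipschitz continuous, and

$$\int\psi^2=1,\qquad\int\psi\psi'=0,\qquad\int(\psi')^2=\frac{\pi^2}{W^2}.\tag{4.3}$$

Let $\xi_1,\xi_2,\dots$ be independent noise variables with density $\psi^2$, and set

$$T_0=\lfloor10^{-5}(m-1)^2J^2\rfloor,\qquad T=\lfloor JT_0/2\rfloor .$$

**Lemma 4.3.** *Suppose that $A^{(m-1)/2}\ge m^2J^4$. Consider any randomized algorithm whose $l$th query $(t^l,z^l)$ is answered by $h(t^l,z^l)+\xi_l$. The probability that $z^l\in S_J$ for some $l\le T$ is at most $1/20$.*

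*Proof.* We may assume that the algorithm never stops. Let $h_j$ equal $h$ on the layers up to $2j+1$, and $+\infty$ on the later layers. It does not depend on $v_k$ for $k\ge j+2$.

We define a modified oracle with a *stage*, initially $0$. If a query $(t,z)$ arrives in stage $j<J$ and $z\in S_{j+1}$, the stage increases by one. The oracle then answers using $h_{j'}$ in place of $h$, where $j'$ is the updated stage.

Call a query arriving in stage $j$ a *leap* if $z\in S_k$ for some $k\ge j+2$. Until the first leap, the modified and true answers coincide. The queries arriving in stages up to $k-2$ do not depend on $v_k$. By Proposition 4.2, the probability of a leap among the first $T$ queries is at most

$$TJA^{-(m-1)}\le2^{-(m-1)/2}<0.01 .$$

Without a leap, a query with $z\in S_J$ requires stage $J$ to be reached.

Call stage $j<J$ *short* if it is entered and then ended by one of the next $T_0$ queries. We claim that this has probability at most $0.01$.

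Condition on the moment of entry, before any answer from $h_j$ is given, and on the seed, $v_1,\dots,v_j$, and the noise used so far. Then $v=v_{j+1}$ is uniform on the sphere. Let the oracle continue to answer from $h_j$, even if a query meets $S_{j+1}$. This does not change whether one of the next $T_0$ queries meets $S_{j+1}$.

The vector $v$ enters $h_j$ only in layer $2j+1$, through

$$\|z-b_{j+1}\|^2=\|z-a_j\|^2+A^2-2A\langle z-a_j,v\rangle .$$

After renumbering, the next $T_0$ queries are therefore functions of observations

$$O_l=\xi_l-\langle u_l,v\rangle,\qquad l=1,\dots,T_0,$$

where $u_l$ is determined by the earlier observations and $\|u_l\|\le4A^3$. We take $u_l=0$ when the answer does not involve $v$. The density of $O$ given $v$ is $\Psi(v,O)^2$, where

$$\Psi(v,O)=\prod_{l}\psi(O_l+\langle u_l,v\rangle).$$

Expand $\|\nabla_v\Psi\|^2$ and integrate in the order $O_{T_0},\dots,O_1$. By (4.3), the cross terms vanish, and

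$$\int\|\nabla_v\Psi\|^2\,dO\le T_0\,\frac{16A^6\pi^2}{W^2}\le\frac{40T_0}{J^2}.$$

The logarithmic Sobolev inequality on the unit sphere of $\mathbb R^m$ [20] states that every Lipschitz function $\phi$ satisfies

$$\mathbb E[\phi^2\log\phi^2]-\mathbb E\phi^2\,\log\mathbb E\phi^2\le\frac2{m-1}\,\mathbb E\|\nabla\phi\|^2 .$$

Following the idea of [1], we apply it to $\Psi(\cdot,O)$ and integrate over $O$. The left side becomes the mutual information $I$ of $v$ and $O$. Hence

$$I\le\frac{80T_0}{(m-1)J^2}\le0.0008\,(m-1).$$

If $v$ and $O$ were independent, Proposition 4.2 would bound the probability of meeting $S_{j+1}$ by $T_0A^{-(m-1)}\le e^{-(m-1)/3}$. By the data processing inequality for relative entropy, the true probability $\pi_j$ satisfies $\pi_j(m-1)/3\le I+\log2$. Since $m\ge396$, this gives $\pi_j\le0.01$ and proves the claim.

If stage $J$ is reached within $T$ queries, then at least $J/2$ stages are short. By Markov's inequality, this has probability at most $0.02$. Adding the probability of a leap completes the proof. □

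### 4.2. Smooth functions with exact derivatives

We now add three variables. The first makes derivatives uninformative. The second hides the stationary points outside the chain. The third lets descent directions run parallel to thin slabs, on each of which the noise is a fixed constant.

**Theorem 4.4.** *There is an absolute constant $c>0$ with the following property. Let $n\ge400$ and $K=\Delta/(\delta\epsilon)\ge10^5$. For every randomized algorithm with a local oracle, there is a real-valued $C^\infty$ function satisfying (A$_f$) such that, with probability at least $9/10$, none of the first*

$$c\,n^2K^{3-120/n}$$

*queries is $(\delta,\epsilon)$ stationary.*

*Proof.* Set

$$m=n-4,\qquad A=2K^{10/n},\qquad J=\lfloor K/(408A^4)\rfloor .$$

Then $J\ge4$, $A^{(m-1)/2}\ge m^2K^4\ge m^2J^4$, and $T\ge c\,n^2K^{3-120/n}$.

It suffices to construct a nonnegative $f$ that is hard for the tolerances $(1/8,1/3)$ and is at most $17JA^4$ on $B(0,1/8)$. Indeed, the function $24\delta\epsilon\,f((x-x^0)/(8\delta))$ then satisfies (A$_f$) and is hard for $(\delta,\epsilon)$. We may assume that the algorithm never repeats a query.

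*The function.* Write $x=(t,z,y_1,y_2,y_3)$, and let $Y=17JA^4+200\cdot2^T$. In addition to $v_1,\dots,v_J$, draw independently:

- a shift $\omega$, uniform in $B((1/2,0),1/4)\subset\mathbb R\times\mathbb R^m$;
- a number $y^*$, uniform in $[0,Y]$;
- a vector $(w_0,w)$, uniform in the unit ball of $\mathbb R\times\mathbb R^{n-1}$;
- variables $U_i$, $i\in\mathbb Z$, with density $\psi^2$.

For a number $r>0$ chosen below, put

$$\bar h(x)=h((t,z)+\omega),\qquad \ell(x)=w_0+\langle w,(t,z,y_1,y_2)\rangle+y_3,\qquad U(x)=U_{\lfloor\ell(x)/r\rfloor},$$

and define

$$f_0(x)=\begin{cases}\lceil\bar h(x)+U(x)+y_1\rceil-y_1&\text{if }\bar h(x)<+\infty,\\ 2Y-y_2&\text{if }\bar h(x)=+\infty,\ y_2<y^*,\\ 2Y+y_2&\text{if }\bar h(x)=+\infty,\ y_2\ge y^*.\end{cases}\tag{4.4}$$

The first expression lies in $[0,17JA^4]$. The other two are at least $Y$ on their respective sides of $y^*$.

Let $f$ be the convolution of $f_0$ with an even $C^\infty$ probability density supported in $B(0,\sigma)$, where $0<\sigma\le1/16$ is also chosen below. Then $f$ is nonnegative and $C^\infty$. Since $\bar h$ is finite on $B(0,3/16)$, we have $f\le17JA^4$ on $B(0,1/8)$.

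*Stationary points.* Call $x$ *exceptional* if $|y_2-y^*|\le1$ or if the $\mathbb R^m$ component of $(t,z)+\omega$ lies in $S_J$. Let $x$ be nonexceptional, and let $d'$ be the direction of Proposition 4.1 at $(t,z)+\omega$. Put

$$d=\big(d',\,1,\,\operatorname{sign}(y^*-y_2),\,d_3\big),$$

where $d_3$ is chosen so that $\ell$ is constant along $d$. Then $\|d\|\le\sqrt6$, and $U$ is constant along $d$.

Consider a step of size $s$ along $d$ inside $B(x,1/4)$. If $\bar h$ is finite at the start, then $\bar h+U+y_1$ does not increase, while $y_1$ increases by $s$. Hence $f_0$ decreases by at least $s$. Otherwise, the relevant expression $2Y\pm y_2$ decreases by $s$, and a switch to the first case of (4.4) can only lower the value further.

Thus $d/\|d\|$ is a descent direction of rate $1/\sqrt6>1/3$ for $f_0$ on $B(x,1/4)$, and hence for $f$ on $B(x,3/16)$. By Proposition 2.2(ii), only exceptional points can be $(1/8,1/3)$ stationary.

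*The ideal run.* Formula (4.4) assigns to each $x$ an affine function from the countable family

$$\{\,i-y_1: i\in\mathbb Z\,\}\cup\{2Y-y_2,\ 2Y+y_2\}.$$

We call it the *label* of $x$. In the *label run*, each query is answered by the germ of its label. The *ideal run* is the same, except that the $l$th label is computed with a fresh variable $\xi_l$ in place of $U(x^l)$.

Treating $\omega$ and $y^*$ as part of the seed, we may apply Lemma 4.3 to the ideal run. Next, fix all random variables except $y^*$. Each query then has at most two possible answers, so fewer than $2^T$ points can occur among the first $T$ queries. The probability that $y^*$ is within $1$ of the $y_2$ coordinate of any of them is at most $2^{T+1}/Y\le0.01$. Consequently, the first $T$ queries of the ideal run include an exceptional point with probability at most $0.06$.

*Choice of $r$.* The ideal run does not depend on $(w_0,w)$ or $r$, and its queries are distinct. Hence $\ell(x^1),\dots,\ell(x^T)$ are almost surely distinct. Fix a deterministic $r>0$ such that they differ pairwise by more than $r$ with probability at least $0.99$.

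Couple the two runs by drawing each $U_i$ when the label run first needs it, using $\xi_l$ if this happens at query $l$. On the event just described, no index $i$ is needed twice. The label run and the ideal run then coincide.

*Choice of $\sigma$.* For a fixed $x$, each of the following events has probability zero:

- $(t,z)+\omega$ lies on the boundary of some $[i,i+1)\times S_{\lfloor i/2\rfloor}$;
- $\ell(x)/r$ is an integer;
- $\bar h(x)+U(x)+y_1$ is an integer;
- $y_2=y^*$.

Outside these events, the label is constant near $x$. For a fixed seed, all possible queries of the label run form a countable set that does not depend on the instance. Thus the label is almost surely constant near every query of that run.

Fix a deterministic $\sigma\le1/16$ such that, with probability at least $0.99$, the label is constant on $B(x^l,2\sigma)$ for all $l\le T$. Convolution with an even density preserves affine functions. On this event, the germ of $f$ at each query is therefore that of its label. By induction on $l$, the true run on $f$ equals the label run.

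Altogether, the true run contains a stationary point among its first $T$ queries with probability at most $0.08$. This probability is an average over instances, so some fixed instance satisfies the same bound. □

When $n\ge\log K$, we have $K^{-120/n}\ge e^{-120}$. Theorems 3.3 and 4.4 therefore prove (1.3).

## 5. Hölder continuous optimization

The local Lipschitz constants in Theorem 4.4 are very large and depend on the algorithm. We now show that a dependence on $n$ is already unavoidable with a moderate Hölder constant. For $p=1$ and the constants below, a number of first order queries independent of $n$ suffices [10].

**Theorem 5.1.** *Let $0<p<1$ and $n\ge20$. For every randomized algorithm with a local oracle, there is $f:\mathbb R^n\to[0,\infty)$ with $f\le4$ on $B(0,1/10)$ and*

$$|f(x)-f(x')|\le13\|x-x'\|^p\qquad\text{whenever }\|x-x'\|\le1,$$

*such that, with probability at least $9/10$, none of the first $\lfloor n/20\rfloor$ queries is $(1/10,1/10)$ stationary.*

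*Proof.* Choose an integer $b\ge2$ with $b/(b-1)\le b^{1-p}$. Give mass one to each interval $[i,i+1]$, $i\in\mathbb Z$. Recursively divide every cell into $b$ equal cells. Discard one of them uniformly and independently at random, and share the mass equally among the others. Let $Q$ be the continuous nondecreasing distribution function of the limit measure, normalized by $Q(0)=1$. Then $t\le Q(t)\le t+2$.

An interval of length $s\in(b^{-k-1},b^{-k}]$, $k\ge0$, meets at most $3sb^{k+1}$ cells of level $k+1$. Its mass is therefore at most

$$3s\Big(\frac b{b-1}\Big)^{k+1}\le6sb^{k(1-p)}\le6s^p .$$

Let $m=n-1$, write $x=(z,y)\in\mathbb R^m\times\mathbb R$, and draw $v$ uniformly from the unit sphere. The function

$$f(z,y)=Q(\|z-v\|+y)-y$$

satisfies the stated bounds.

Suppose that $\|z-v\|>1/2$, and let $d=((v-z)/\|v-z\|,\,1/2)$. The argument of $Q$ does not increase along $d$ in $B(x,1/5)$. Thus $d/\|d\|$ is a descent direction of rate $0.4$ there, and $x$ is not $(1/10,1/10)$ stationary.

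Fix $v$ and the seed. At each query, reveal the random choices in the cells containing $t=\|z-v\|+y$, level by level, until discarded cells cover a neighborhood of $t$. Only finitely many choices were revealed before, and each fresh level discards a given side of $t$ with probability $1/b$. The procedure thus ends almost surely, and it determines $Q(t)$. The germ of $f$ at the query is then that of the constant $Q(t)$ minus the last coordinate.

Consequently, given $Q$ and the seed, the run depends on $v$ only through the numbers $\langle z^l,v\rangle$. Let $T=\lfloor n/20\rfloor\le m/15$, and orthonormalize $z^1,\dots,z^T$ in order. Given the coordinates of $v$ found so far, its remaining component is rotationally symmetric. Each new coordinate therefore has second moment at most $1/(m-T)$.

The projection $\Pi v$ onto the span of these queries thus satisfies $\mathbb E\|\Pi v\|^2\le T/(m-T)\le1/14$. If $\|z^l-v\|\le1/2$ for some $l\le T$, then $\|\Pi v\|^2\ge3/4$. This has probability less than $1/10$. Averaging over $(Q,v)$ gives the required function. □

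## 6. Conclusions

A $(\delta,\epsilon)$ stationary point can be found with polynomially many function values under (A$_f$), with no continuity assumption. For $K\ge10^5$ and $n\ge\max\{400,\log K\}$, the ES algorithm is optimal up to an absolute constant among all randomized algorithms with a local oracle. In that range, a better bound must use more than (A$_f$) and smoothness, for example a modulus of continuity or the explicit structure (1.2). The exact exponent in a fixed dimension remains open, as does the exact complexity for a given Hölder exponent.

## Appendix A. Proofs of propositions

*Proof of Proposition 2.2.* (i) By separation, there is a unit vector $d$ with $\langle\zeta,d\rangle\le-\epsilon$ for all $\zeta\in\partial_\delta f(x)$.

We use Zagrodny's approximate mean value theorem [5, section 3.4]. It states that if $f$ is lower semicontinuous, $a\ne b$, $f(a)$ is finite, and $r\le f(b)-f(a)$ is real, then there are points $x_k$ converging to a point of $[a,b]$ and $\zeta_k\in\hat\partial f(x_k)$ with $\liminf\langle\zeta_k,b-a\rangle\ge r$.

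Apply it to $a=y$ and $b=y+sd$ in the interior of $B(x,\delta)$, with $s>0$ and $f(y)$ finite. For large $k$, we have $\zeta_k\in\partial_\delta f(x)$, so every such $r$ is at most $-\epsilon s$.

(ii) If $y\in B(x,\delta)$ and $\zeta\in\hat\partial f(y)$, then

$$\langle\zeta,d\rangle\le\liminf_{s\downarrow0}\frac{f(y+sd)-f(y)}s\le-\alpha .$$

This inequality passes to the closed convex hull. □

*Proof of Proposition 2.3.* The function $F$ is bounded and measurable, and $\kappa$ is continuously differentiable with compact support. We may therefore differentiate the kernel in the convolution. Since $-\nabla\kappa/\kappa=4u/(1-\|u\|^2)$ for $\|u\|<1$, we obtain $\nabla P=\mathbb Eg$.

The variable $\|u\|^2$ has the beta distribution with parameters $(n/2,3)$. With $\mathrm B$ denoting the beta function,

$$\mathbb E\|g\|^2\le\frac{16}{\mu^2}\cdot\frac{\mathrm B(n/2+1,1)}{\mathrm B(n/2,3)}=\frac{2n(n+4)}{\mu^2}\le G^2.\qquad\square$$

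*Proof of Proposition 4.1.* Let $i$ be an integer nearest to $t$. The ball meets only layers $i-1$ and $i$.

Suppose first that every $z'\in B(z,1/4)$ in the set of layer $i-1$ is also in the set of layer $i$. Then the direction $(1,0)$ has rate $1$. Indeed, on crossing between the layers, the quadratic term in (4.2) rises by at most $4A^4$, and the next term falls by $4A^4$. This covers $i\le0$, $i\ge2J+2$, and odd $i<2J$.

In the remaining cases, either $i=2j$ with $1\le j\le J$, or $i=2J+1$ and we put $j=J$. Each of the two layers that has a nonempty set has target $b_j$, and its set contains $B(b_j,1)$.

If $\|z-b_j\|\le3/4$, then $z\in S_j$, so $j<J$ and $i=2j$. By (4.1), the first case applies.

Otherwise, let $d=(b_j-z)/\|b_j-z\|$ and use the direction $(0,d)$. If $z'$ and $z'+sd$ lie in $B(z,1/4)$ with $s\ge0$, then $s\le1/2$. Hence $z'+sd$ lies on the segment from $z'$ to $z'+b_j-z\in B(b_j,1)$. By convexity, this step cannot leave the set of its layer. Finally, on $B(z,1/4)$, the derivative of $\|\cdot-b_j\|^2$ along $d$ is at most $-2(3/4-1/4)=-1$. □

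*Proof of Proposition 4.2.* If $z\in S_j$, then $z\ne a_{j-1}$, and $v_j$ is within distance $1/A$ of the line spanned by $z-a_{j-1}$. The squared distance from $v_j$ to a fixed line through the origin has density proportional to $s^{(m-3)/2}(1-s)^{-1/2}$ on $(0,1)$. Since the second factor is increasing, its distribution function is at most $s^{(m-1)/2}$. Take $s=A^{-2}$. □
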